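# Size dependence of the MAOR iterative method for horizontal linear complementarity problems: a criterion for M-matrices and a limit law for random data on grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the number of steps of the modulus-based accelerated over-relaxation (**MAOR**) method depends on the size $n$ of a horizontal linear complementarity problem. The matrices are weakly row diagonally dominant M-matrices satisfying the usual comparison hypotheses, and errors are measured in the maximum norm. For the standard scaling and $0\le\beta_i<\alpha_i\le1$, the iteration counts are bounded in $n$ near a bounded right-hand side if and only if the solutions are. For the $d$-dimensional grid Laplacian, with bounded independent identically distributed data of negative mean that take both signs, we find the limit of the whole convergence curve for $0\le\beta_i\le\alpha_i\le1$. Its time scale is an explicit multiple of $(\log n)^{2/d}$. In this model, with a fixed scaling and bounded ratios $\beta_i/\alpha_i$, size-dependent parameters reduce the summed error by at most an explicit constant factor.

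**Keywords:** Horizontal linear complementarity problems; Modulus-based methods; Iterative parameters; Average-case analysis; Random obstacle problem.

**AMS subject classifications:** 65F10, 90C33, 60K37

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP), which includes discrete obstacle and contact problems [1].

Bai's modulus-based splitting methods [2] were carried over to (1) by Mezzadri and Galligani [3], and their convergence theory was extended by Zheng and Vong [4]. Parameter ranges for the MAOR method were given by Cvetković, Hadjidimos and Kostić [5] for the LCP and by Wang [6] for (1). These analyses use comparison matrices that do not involve $q$. For the Laplacian on a grid with $n=m^d$ points, their contraction factors are no better than $1-O(n^{-2/d})$.

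Wang's experiments behave very differently. As $n$ grows from $64^2$ to $1024^2$, the Jacobi count in [6, Table 1] rises only from 95 to 109. Wang also reports that the best relaxation parameters do not change with $n$. This raises two questions: what governs the iteration count, and how much can size-dependent parameters gain? Under hypothesis (H) of Section 2, and in the maximum norm, we prove the following.

1. If $0\le\beta_i<\alpha_i\le1$ and the scaling is the standard one, size-independent iteration counts near a bounded $q$ are equivalent to size-independent bounds on the solutions near $q$ (Corollary 3.1).
2. In the random grid model of Section 3.2, with $0\le\beta_i\le\alpha_i\le1$, the convergence curve has a deterministic limit on the time scale $(\log n)^{2/d}$. The limit is the survival function of Brownian motion in a ball, and the distribution of the data enters through one constant (Theorem 3.3).
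3. In the same model, with the standard scaling, no parameters with bounded $\beta_i/\alpha_i$ improve the summed error of the Gauss–Seidel choice by more than a constant factor. For the LCP this factor is at most $3/2+o(1)$ (Theorem 3.4). In contrast, if the data have a density, the asymptotically optimal parameter of projected SOR tends to 2 at an explicit rate (Corollary 3.2).

The exponent $2/d$ and the role of the ball are familiar from Brownian motion among independent traps [7, 8]. Here the traps form the contact set of a random free boundary problem, so they depend on all the data. The main new step is to bound the volume of a region free of them. The LCP in our model is also the divisible sandpile, whose threshold is studied in [9] and whose scaling limits are obstacle problems [10]. Our use of logarithmic windows follows Erdős and Rényi [11]. Lemma 2.2 is related to the weighted norm argument for stochastic shortest paths [12].

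Section 2 describes the method and gives two error estimates. Section 3 contains the main results, Section 4 two examples, and Section 5 the conclusions.

## 2 The MAOR iterative method

Inequalities, absolute values, the minimum $\wedge$ and $x_\pm=\max(\pm x,0)$ are entrywise. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive constants independent of $n$.

The method involves a positive diagonal matrix $\Omega$. We replace $B\Omega$ by $B$ and scale the rows so that $A$ has unit diagonal. Throughout we assume

$$A=I-P,\quad B=D_B-Q,\quad 0\le Q\le P,\quad D_B\ge I,\quad P\mathbf 1\le\mathbf 1,\quad\rho(P)<1, \tag{H}$$

where $P$ has zero diagonal and $D_B$ is diagonal. These are the hypotheses of [6, Theorem 3.1], specialized to weakly row diagonally dominant M-matrices. The standard choice of $\Omega$ gives $D_B=I$.

Put $K=B-A\ge0$, $z=x_+$ and $w=x_-$. Then (1) reads

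$$F(x):=Ax-Kx_-=q.$$

We have $F(x)-F(y)=(A+K\Sigma)(x-y)$ for a diagonal matrix $0\le\Sigma\le I$. The matrix $A+K\Sigma$ is a Z-matrix that dominates $A$, so $0\le(A+K\Sigma)^{-1}\le A^{-1}$. Hence $F$ is injective and proper, and therefore onto, and its inverse is order preserving. Denote the solution by $x^*=x^*(q)$, and set $z^*=x^*_+$ and $w^*=x^*_-$.

Let $L_P,L_Q$ be the strictly lower triangular parts of $P,Q$. For $\alpha_i>0$ and $\beta_i\ge0$ $(i=A,B)$, put

$$D=\frac{I}{\alpha_A}+\frac{D_B}{\alpha_B},\qquad L=\frac{\beta_A}{\alpha_A}L_P+\frac{\beta_B}{\alpha_B}L_Q,\qquad M=D-L,\qquad N=M-A-B.$$

**Algorithm 2.1** (MAOR [3]). *Given $x^0$, compute*

$$Mx^{k+1}=Nx^k+K|x^k|+2q,\qquad k=0,1,\dots. \tag{2}$$

The choice $\beta_i=\alpha_i$ is the **MSOR** method. The choices $(\alpha_i,\beta_i)=(1,1)$ and $(1,0)$ are the modulus-based Gauss–Seidel (**MGS**) and Jacobi (**MJ**) methods.

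**Theorem 2.1** ([6]). *Under (H), iteration (2) converges if $\beta_B\le\alpha_B\le1$ and $\beta_A\le\alpha_A<2/(1+\rho(P))$.*

When $\rho(P)\to1$, the parameters that meet these conditions for every size are those with $\beta_i\le\alpha_i\le1$. All of them give $N\ge0$. We call parameters *admissible* if $N\ge0$, and we then put $G=N\wedge K$. Write $e^k=x^k-x^*$.

**Lemma 2.1.** *If the parameters are admissible and $|e^k|\le v$, then*

$$D|e^{k+1}|\le L|e^{k+1}|+(N+K)v-2G(v\wedge w^*), \tag{3}$$

$$|e^{k+1}|\le v-2M^{-1}\big(Av+G(v\wedge w^*)\big). \tag{4}$$

*In particular $\|e^{k+1}\|\le\|e^k\|$.*

**Proof:** The $i$th entry of $Me^{k+1}$ is $\sum_jf_{ij}(e^k_j)$, where

$$f_{ij}(s)=N_{ij}s+K_{ij}\big(|x_j^*+s|-|x_j^*|\big).$$

This function has Lipschitz constant $N_{ij}+K_{ij}$, and it equals $(N_{ij}-K_{ij})s$ for $|s|\le w_j^*$. Since $|N_{ij}-K_{ij}|=N_{ij}+K_{ij}-2G_{ij}$, we obtain (3). Now use $M^{-1}\ge0$ and $N+K=M-2A$ to get (4). For the last claim take $v=\|e^k\|\mathbf 1$. ■

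**Lemma 2.2.** *Let the parameters be admissible. Suppose $0\le v\le V\mathbf 1$ and $Av+G(v\wedge w^*)\ge\sigma\mathbf 1$ with $\sigma>0$. Put $\eta=2\sigma/\|D\|$ and $k_0=\lceil\|e^0\|/\eta\rceil$. Then $\eta\le V$ and*

$$\|e^k\|\le V(1-\eta/V)^{k-k_0}\qquad(k\ge k_0). \tag{5}$$

**Proof:** We have $M^{-1}\ge D^{-1}$, and the right side of (4) is nonnegative. Hence $v\ge\eta\mathbf 1$.

The assumed lower bound persists when a nonnegative constant is added to $v$. By (4) and induction, $|e^k|\le v+(\|e^0\|-k\eta)_+\mathbf 1$, so $|e^{k_0}|\le v$.

For $0\le s\le1$ we have $(sv)\wedge w^*\ge s(v\wedge w^*)$. Thus $|e^k|\le sv$ implies $|e^{k+1}|\le s(v-\eta\mathbf 1)\le s(1-\eta/V)v$. ■

We also need some standard facts. Let $W$ be standard Brownian motion in $\mathbb R^d$ started at 0, and let $U_a$ be the open ball of radius $a$ about 0. Let $\lambda_d$ be the first Dirichlet eigenvalue of $-\nabla^2$ in $U_1$. Define

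$$\Psi(t)=\Pr\{W_s\in U_1\text{ for all }s\le t\}.$$

This function decreases continuously and strictly from 1 to 0. It satisfies $\int_0^\infty\Psi=1/d$ and $-t^{-1}\log\Psi(t)\to\lambda_d/2$ as $t\to\infty$.

* **(F1)** The $t$-step kernel of the lazy simple random walk on $\mathbb Z^d$ is at most $Ct^{-d/2}$. Its rows $i$ and $j$ differ in $\ell^1$ by at most $C|i-j|/\sqrt t$. The local central limit theorem and the invariance principle hold [13].
* **(F2)** If $S\subset\mathbb R^d$ has volume $|S|\le|U_1|$, then for any positive times $s_1,\dots,s_l$ we have $\Pr\{W_{s_1},\dots,W_{s_l}\in S\}\le\Pr\{W_{s_1},\dots,W_{s_l}\in U_1\}$. This is a case of the rearrangement inequality of [14].
* **(F3)** If $u$ and $\nabla^2u$ are bounded in an open set, then $u\in W^{2,2}_{\rm loc}$ there, and $\nabla^2u=0$ almost everywhere on $\{u=0\}$ [15].

## 3 Main Results

### 3.1 A criterion for size-independent convergence

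The first estimate does not involve $n$ or $\rho(P)$.

**Theorem 3.1.** *Assume (H) and $N\ge\theta K$ with $0<\theta\le1$. Suppose $F(\bar x)\ge q+\sigma\mathbf 1$ with $\sigma>0$, and $\|\bar x-x^*\|\le V$. Then (5) holds for every $x^0$, with $\eta=2\theta\sigma/\|D\|$.*

**Proof:** The vector $u=\bar x-x^*$ is nonnegative, and

$$Au+K(u\wedge w^*)=F(\bar x)-F(x^*)\ge\sigma\mathbf 1.$$

Let $v=\theta u+(1-\theta)V\mathbf 1$. Then $u\le v\le V\mathbf 1$, $Av\ge\theta Au$ and $G\ge\theta K$. So Lemma 2.2 applies with $\theta\sigma$ in place of $\sigma$. ■

**Corollary 3.1.** *Consider a family of problems satisfying (H), with $D_B=I$ and $\|q\|$ bounded. Fix $0\le\beta_i<\alpha_i\le1$. The following are equivalent.*

*(i) For some $\sigma>0$, the norms $\|x^*(q\pm\sigma\mathbf 1)\|$ are bounded over the family.*

*(ii) For some $\sigma>0$ and every $\varepsilon\in(0,1)$ there is a $k$ with this property: for every member of the family and every right-hand side within $\sigma$ of $q$, the iteration from $x^0=0$ has $\|e^k\|\le\varepsilon$.*

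*When they hold, one can take $k=O(1+\log(1/\varepsilon))$.*

**Proof:** Let $r=\max_i\beta_i/\alpha_i<1$. Then $N\ge(1-r)K$ and $M\mathbf 1\ge2(1-r)\mathbf 1$.

Assume (i) and $\|q'-q\|\le\sigma/2$. The solution $x^*(q')$ lies between $x^*(q-\sigma\mathbf 1)$ and $\bar x=x^*(q+\sigma\mathbf 1)$. Theorem 3.1 gives (ii), with radius $\sigma/2$, and the bound on $k$.

Conversely, $M^{-1}(N+K)\mathbf 1\le\mathbf 1$. So the iterates from zero with right-hand side $q'$ satisfy $\|x^k\|\le k\|q'\|/(1-r)$. Taking $\varepsilon=1/2$ in (ii) gives (i). ■

For random data a suitable $\bar x$ can be written down.

**Theorem 3.2.** *Assume (H) and $n\ge2$. Let the $q_i$ be independent, with $|q_i|\le1$ and $\mathbb Eq_i\le-\mu<0$. Put $H=(I+P)/2$, and let $t$ be a positive integer such that all entries of $H^t$ are at most $\mu^2/(16\log n)$. Then $w^*\le B^{-1}\mathbf 1$, and with probability at least $1-1/n$ there is an $\bar x$ with*

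$$z^*\le\bar x\le2t\mathbf 1,\qquad F(\bar x)\ge q+\tfrac\mu2\mathbf 1.$$

*On this event, if $N\ge\theta K$, Theorem 3.1 applies with $\sigma=\mu/2$ and $V=2t+\|B^{-1}\|$.*

**Proof:** If $w_i^*>0$, then $(Bw^*)_i=(Az^*-q)_i\le1$. Otherwise $(Bw^*)_i\le0$. Hence $w^*\le B^{-1}\mathbf 1$.

Let $f=q-\mathbb Eq$. The squares of the entries in a row of $H^t$ sum to at most $\mu^2/(16\log n)$. By Hoeffding's inequality and a union bound, $H^tf\le\frac\mu2\mathbf 1$ with probability at least $1-1/n$. Put

$$\bar x=t\mathbf 1+\tfrac12\sum_{s<t}H^sf.$$

Then $0\le\bar x\le2t\mathbf 1$ and $F(\bar x)=A\bar x\ge f-H^tf\ge q+\frac\mu2\mathbf 1$. Since $F^{-1}$ preserves order, $x^*\le\bar x$. ■

### 3.2 The limit law and the choice of parameters

**The grid model.** Order $\Lambda=\{1,\dots,m\}^d$ lexicographically, and let $n=m^d$. Let $P_{ij}=1/(2d)$ for neighbouring sites. Let $B=bI-Q$ with $b\ge1$, where $Q_{ij}=c_l\in[0,1/(2d)]$ for neighbours in direction $l$. Assume that $c_l<1/(2d)$ for at least one $l$.

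Let the $q_i$ be independent copies of a variable $q_0\in[-1,1]$ with $\mathbb Eq_0=-\mu<0$ and $\Pr\{q_0>0\}>0$. The convex function $\varphi(s)=\log\mathbb Ee^{sq_0}$ attains its minimum at some $s_*>0$. Define

$$J=-\varphi(s_*)>0,\qquad R=\Big(\frac{\log n}{J\,|U_1|}\Big)^{1/d}.$$

The interior row sums of $B$, $L$ and $M$ are, respectively,

$$\kappa=b-2\sum_lc_l>0,\qquad \ell=\frac{\beta_A}{2\alpha_A}+\frac{\beta_B}{\alpha_B}\sum_lc_l,\qquad\tau=\frac1{\alpha_A}+\frac b{\alpha_B}-\ell.$$

We now regard $D$ as a scalar. For admissible parameters, $D\ge2$ and $\tau\ge1$.

Fix numbers $\Delta_n>0$ with $\Delta_n=o(R^2)$, for example $\Delta_n=1$. The *convergence curve* and the *summed error* are

$$E_n(k)=\sup_{0<\|e^0\|\le\Delta_n}\frac{\|e^k\|}{\|e^0\|},\qquad \mathcal T_n=\sum_{k\ge0}E_n(k).$$

If the curve were $\rho^k$, then $\mathcal T_n$ would be $1/(1-\rho)$. Unlike the spectral radius, $\mathcal T_n$ also accounts for transient growth.

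**Theorem 3.3.** *In the grid model, fix admissible parameters and put $k_n(t)=\lfloor t\tau dR^2/2\rfloor$. Let $m\to\infty$.*

*(a) For every $t>0$,*

$$E_n(k_n(t))\longrightarrow\Psi(t)\quad\text{in probability}.$$

*Consequently $\mathcal T_n/R^2\to\tau/2$ in probability. For each $\varepsilon\in(0,1)$, the least $k$ with $E_n(k)\le\varepsilon$ is, in probability,*

$$(1+o(1))\,\frac{\tau d}{2}\,\Psi^{-1}(\varepsilon)\Big(\frac{\log n}{J\,|U_1|}\Big)^{2/d}.$$

*(b) Let $\|x^0\|$ be bounded, $0<\varepsilon_n\le1$ and $\delta>0$. With probability tending to one, $\|e^k\|\le\varepsilon_n$ for all*

$$k\ge(1+\delta)\,\tau d\,\lambda_d^{-1}R^2\log(R^2/\varepsilon_n).$$

The next result also covers non-admissible parameters, which may depend on $n$ and $q$.

**Theorem 3.4.** *In the grid model, fix $C_1>0$ and $\delta\in(0,1)$. With probability tending to one, every choice of $\alpha_i>0$ and $0\le\beta_i\le C_1\alpha_i$ satisfies*

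$$\mathcal T_n\ge(1-\delta)\,\kappa R^2/2.$$

For $b=1$, the MGS method has $\tau=1+\kappa/2$. It is therefore optimal among these choices up to the factor $\frac12+\frac1\kappa+o(1)$. For $B=I$ this is $\frac32+o(1)$.

### 3.3 Scaling limits of the solution

Take the $q_i$ to be defined on all of $\mathbb Z^d$. Given a centre $o\in\Lambda$, write $y_i=(i-o)/R$. Each of the following events has probability tending to one.

**(E1)** $\|z^*\|\le C_0R^2$ and $\|w^*\|\le1/\kappa$, for a suitable constant $C_0$.

This follows from Theorem 3.2, (F1) and $B\mathbf 1\ge\kappa\mathbf 1$.

**(E2)** For fixed $\psi\in C_c(\mathbb R^d)$ and $\varepsilon>0$, every centre satisfies

$$\sum_i\big[\psi(y_i)q_i-\varphi(\psi(y_i))\big]\le(1+\varepsilon)\log n.$$

Indeed, the exponential of the sum has mean one, and there are $n$ centres.

**(E3)** Let $\nu$ be an exponential tilt of the law of $q_0$, or that law conditioned on $q_0\le-\mu$. Let $h(\nu)$ be its entropy relative to the law of $q_0$, and suppose $a^dh(\nu)<J$. Let $g_\nu$ equal the mean of $\nu$ on $U_a$ and $-\mu$ elsewhere. Fix $\varepsilon>0$ and finitely many $\psi\in C_c(\mathbb R^d)$. Then some centre at distance at least $m/4$ from the boundary satisfies

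$$q_i\in\operatorname{supp}\nu\ \text{ whenever } y_i\in U_a,\qquad\Big|R^{-d}\sum_i\psi(y_i)q_i-\int\psi g_\nu\Big|\le\varepsilon\ \text{ for these }\psi.$$

To see this, fix a centre and change the law of the variables with $y_i\in U_a$ to $\nu$. By Chebyshev's inequality, with probability tending to one under the new law, the conditions hold and the log-likelihood ratio is $(h(\nu)+o(1))|U_a|R^d$. Their original probability is thus at least $n^{-a^dh(\nu)/J-o(1)}$. There are at least $cn/\log n$ centres whose conditions involve disjoint sets of variables, and (E3) follows.

To prove convergence in probability, it suffices to show that every sequence of sizes has a subsequence along which the conclusion holds almost surely. By the Borel–Cantelli lemma and a diagonal argument, we choose a subsequence along which, almost surely, each of countably many instances of (E1)–(E3) holds eventually. We include:

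* countable dense families of test functions, and all rational $\varepsilon$;
* for each rational $a\in(0,1)$, a tilt by some $s>s_*$;
* for one small $a$, the conditioned law.

Such tilts exist because their entropy $s\varphi'(s)-\varphi(s)$ tends to $J$ as $s\downarrow s_*$. Their means $\varphi'(s)$ are positive. **From now on such a realization of $q$ is fixed.**

Extend $z^*$ and $w^*$ by zero outside $\Lambda$. Given centres $o_n$, regard lattice functions as step functions of $y$. Along a subsequence, the rescaled boxes converge to an open product $\mathcal D$ of lines and half-lines, and

$$q\rightharpoonup g,\qquad w^*\rightharpoonup\bar w,\qquad z^*/R^2\rightharpoonup u\qquad\text{weak-* in }L^\infty(\mathbb R^d).$$

We call this a *scaling limit*, and put $S=\{y\in\mathcal D:\bar w(y)=0\}$.

**Lemma 3.1.** *In every scaling limit, $z^*/R^2\to u$ locally uniformly in $\mathcal D$, and*

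$$-\tfrac1{2d}\nabla^2u=g+\kappa\bar w,\qquad u\bar w=0\qquad\text{in }\mathcal D. \tag{6}$$

*Moreover $|S|\le|U_1|$.*

**Proof:** The vector $Az^*=q+Bw^*$ is bounded, so $\|z^*-H^tz^*\|\le Ct$. A walk started at distance at least $aR$ from the boundary leaves $\Lambda$ within $t$ steps with probability at most $Ct/(aR)^2$. Take $t=\lfloor\delta R^2\rfloor$ and use (F1) and (E1). For two such sites,

$$R^{-2}|z_i^*-z_j^*|\le C\Big(\delta+\frac{\delta}{a^2}+\frac{|i-j|}{R\sqrt\delta}\Big).$$

This equicontinuity gives locally uniform convergence. Passing to the limit in (1) yields (6).

By (6), $u=0$ almost everywhere off $S$. By (F3), $g+\kappa\bar w=0$ almost everywhere on $\mathcal D\setminus S$. At a site outside $\Lambda$, the value of $z^*$ is at most the average of its neighbours. Therefore

$$-\tfrac1{2d}\nabla^2u\le g\,1_S\quad\text{in the distributional sense on }\mathbb R^d,\qquad0\le u\le C_01_S. \tag{7}$$

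The function $\chi(y)=\exp(-\varepsilon\sqrt{1+|y|^2})$ satisfies $\nabla^2\chi\le\varepsilon^2\chi$. It decays exponentially together with its derivatives, so it may be used as a test function in (7). This gives

$$\int_Sg\chi\ge-C_0\varepsilon^2\int_S\chi.$$

Since $\log n=J|U_1|R^d$, (E2) gives $\int(\psi g-\varphi(\psi))\le J|U_1|$. As $\varphi$ is 1-Lipschitz, this extends by density to all integrable $\psi$. Take $\psi=s_*\chi1_S$. Convexity and $\varphi(0)=0$ give $\varphi(\psi)\le-J\chi1_S$. Hence

$$(J-s_*C_0\varepsilon^2)\int_S\chi\le J|U_1|.$$

Letting $\varepsilon\to0$ proves $|S|\le|U_1|$. ■

**Lemma 3.2.** *(i) For each rational $a\in(0,1)$, there are centres and an $a'>a$ such that every associated scaling limit has $\mathcal D=\mathbb R^d$, $\{u>0\}=U_{a'}$, and $S=U_{a'}$ up to a null set.*

*(ii) For all large $n$, there is a ball of radius $cR$ inside $\Lambda$ on which $x^*<0$.*

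**Proof:** A bounded nonnegative subharmonic function on $\mathbb R^d$ that vanishes off a set of finite volume is zero, by the mean value inequality on large balls. We use this twice.

(i) By (E3), choose centres for which $g=\delta>0$ on $U_a$ and $g=-\mu$ elsewhere. Let $a'=a(1+\delta/\mu)^{1/d}$, so that $g$ has integral zero over $U_{a'}$. There is then a radial solution $u_0$ of $-\frac1{2d}\nabla^2u_0=g1_{U_{a'}}$ that is positive in $U_{a'}$ and zero outside.

By (6), $u-u_0$ is subharmonic where it is positive, and so is $u_0-u$. Thus $|u-u_0|$ is subharmonic, and it vanishes off a set of finite volume by Lemma 3.1. Hence $u=u_0$. Now (6) gives $\bar w=0$ in $U_{a'}$ and $\bar w=\mu/\kappa$ outside.

(ii) Use (E3) with the conditioned law. Then $q_i\le-\mu$ within distance $aR$ of the centre, and $g\le-\mu$ everywhere. By (7), $u$ is subharmonic, so $u=0$. Thus $z^*=o(R^2)$ on this ball.

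Suppose $z_i^*>0$ at a site within $aR/2$ of the centre. Maximize $f_j=z_j^*-\frac\mu2|j-i|^2$ over $|j-i|\le aR/4$. The maximum is positive, so $z_j^*>0$ at a maximizer $j$. There $(Az^*)_j=q_j-(Qw^*)_j\le-\mu$, which gives $(Pf)_j>f_j$. So $j$ has a neighbour outside the set over which we maximized. This forces $z_j^*\ge\frac\mu2(aR/4-1)^2$, a contradiction.

Hence $z^*=0$ within $aR/2$ of the centre. Within $aR/3$ we then have $bw_i^*=-q_i+(Qw^*)_i\ge\mu$. ■

### 3.4 Proofs of Theorems 3.3 and 3.4

For admissible parameters, extend $L,N,K$ to $\mathbb Z^d$ by translation invariance. Consider a Markov chain on pairs consisting of a site and a counter. From $(i,k)$ it moves to

$$(j,k)\ \text{ with probability }L_{ij}/D,\qquad(j,k-1)\ \text{ with probability }(N+K)_{ij}/D.$$

Since $L+N+K=(D-2)I+2P$, the site $X_s$ is a symmetric walk with kernel $\Pi=(1-2/D)I+(2/D)P$. The counter decreases with probability $\tau/D$, independently at each step. Let $\zeta$ be the time at which it reaches zero.

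Take $dDR^2/2$ steps as the unit of time. The rescaled walk then converges to $W$. If the counter starts at $k_n(t)$, the rescaled $\zeta$ tends to $t$ in probability.

Kill the chain when it leaves $\Lambda$. In addition, make a move from $(i,k)$ to $(j,k-1)$ fatal with probability

$$2G_{ij}\min(1,w_j^*/\Delta_n)/(N+K)_{ij}.$$

Let $p_k(i)$ be the probability of surviving until $\zeta$ from $(i,k)$. It is nonincreasing in $k$.

If $\|e^0\|\le\Delta_n$, then $|e_j^k|\wedge w_j^*\ge|e_j^k|\min(1,w_j^*/\Delta_n)$ for all $k$. Applying (3) with $v=|e^k|$, and inducting on $k$ and $i$, we get

$$|e_i^k|\le\|e^0\|\,p_k(i). \tag{8}$$

**Lemma 3.3.** *Consider a scaling limit with centres $o_n$, and let $t>0$. If $\Delta_n=o(R^2)$, then*

$$\limsup p_{k_n(t)}(o_n)\le\Pr\{W_s\in S\text{ for almost all }s\le t\}\le\Psi(t). \tag{9}$$

*If only $\Delta_n=O(R^2)$, the upper limit is less than one.*

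**Proof:** Choose $l$ with $c_l<1/(2d)$, and let $i^+$ be the successor of $i$ in direction $l$. Then $G_{ii^+}=1/(2d)-c_l>0$. Put $f_i=w^*_{i^+}$, so that $f\rightharpoonup\bar w$. We first show that, jointly with the walk,

$$Z_n:=\frac2{dDR^2}\sum_{s<\zeta}f(X_s)\ \longrightarrow\ Z:=\int_0^t\bar w(W_s)\,ds\quad\text{in law}. \tag{10}$$

Since $f$ is bounded, we may replace $\zeta$ by $T=\lfloor tdDR^2/2\rfloor$. Let $f^\delta=H^{\lfloor\delta R^2\rfloor}f$, where $H$ now acts on $\mathbb Z^d$. As $I-\Pi$ is a multiple of $I-H$, we have

$$r:=f-f^\delta=(I-\Pi)\Phi\quad\text{with }\|\Phi\|\le C\delta R^2.$$

The conditional mean of $\sum_{s\le s'<T}r(X_{s'})$ given $X_s$ is thus at most $2\|\Phi\|$ in absolute value. Expanding the square gives

$$\mathbb E\Big(\sum_{s<T}r(X_s)\Big)^2\le4T\|r\|\,\|\Phi\|\le C\delta R^4.$$

By the local central limit theorem, $f^\delta$ converges locally uniformly to a Gaussian mollification $\bar w^\delta$ of $\bar w$. The invariance principle gives (10) with $f^\delta,\bar w^\delta$ in place of $f,\bar w$. Finally, $\bar w^\delta\to\bar w$ boundedly and almost everywhere as $\delta\to0$. This proves (10).

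Write $p=p_{k_n(t)}(o_n)$. At a site $i\in\Lambda$, the next move is fatal with probability at least $cf_i/(1+\Delta_n)$. The expected sum of these probabilities over the lifetime of the chain is at most $1-p$. Hence

$$\frac{cR^2}{1+\Delta_n}\,\mathbb E[Z_n;\text{ survival}]\le1-p. \tag{11}$$

If $\Delta_n=o(R^2)$, then $\mathbb E[Z_n;\text{ survival}]\to0$. For each $\varepsilon>0$ it follows that

$$p\le\Pr\{Z_n\le\varepsilon,\ X_s\in\Lambda\text{ for }s\le\zeta\}+o(1).$$

Apply (10) and the portmanteau theorem, and let $\varepsilon\to0$. The upper limit of $p$ is at most $\Pr\{Z=0,\ W_{[0,t]}\subset\overline{\mathcal D}\}$. Since $\partial\mathcal D$ is a null set, this gives the first inequality in (9).

Let $\mathcal E$ be the event in (9). By Fubini's theorem, $\Pr\{\mathcal E,\ W_s\notin S\}=0$ for almost all $s\le t$. Choose a countable dense set of such times, and apply (F2) and Lemma 3.1 to its finite subsets. This gives $\Pr\mathcal E\le\Psi(t)$.

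Finally, suppose $\Delta_n=O(R^2)$ and $p\to1$ along a subsequence. Then (11) again gives $\mathbb E[Z_n;\text{ survival}]\to0$. The same argument yields $1\le\Psi(t)$, which is false. ■

**Proof of Theorem 3.3:** (a) Choose $o_n$ to maximize $p_{k_n(t)}$. Every subsequence has a further subsequence with a scaling limit. So (8) and Lemma 3.3 give $\limsup E_n(k_n(t))\le\Psi(t)$.

For the lower bound, take the centres of Lemma 3.2(i) and start from $e^0=\Delta_n\mathbf 1$. Fix $a''<a'$. On a neighbourhood of the closure of the rescaled ball $U_{a''}$ we have $x^*\ge cR^2>\Delta_n$. All iterates are therefore positive there, and in the rows belonging to $U_{a''}$,

$$De^{k+1}=Le^{k+1}+(N+K)e^k.$$

So the error is a bounded martingale along the unkilled chain, up to the minimum of $\zeta$ and the exit time $\xi$ from $U_{a''}$. Let $k'$ be the counter at time $\xi$. Optional stopping and (8) give

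$$E_n(k_n(t))\ge\Pr\{\zeta\le\xi\}-\mathbb E[p_{k'}(X_\xi);\ \xi<\zeta]. \tag{12}$$

The first term tends to $\Psi(t/a''^2)$. For the second, fix $\varepsilon\in(0,t)$ and distinguish two cases.

* The event $\{\xi<\zeta,\ k'<k_n(\varepsilon)\}$ has limiting probability $\Psi((t-\varepsilon)/a''^2)-\Psi(t/a''^2)$.
* If $k'\ge k_n(\varepsilon)$, then $p_{k'}(X_\xi)\le p_{k_n(\varepsilon)}(X_\xi)$. Apply Lemma 3.3 with the worst exit site as centre. The upper limit is at most the probability that Brownian motion started at radius $a''$ stays in $\overline{U_{a'}}$ for time $\varepsilon$. This tends to zero as $a''\uparrow a'$.

Letting $a''\uparrow a'$ and then $\varepsilon\to0$ in (12), we obtain $\liminf E_n(k_n(t))\ge\Psi(t/a'^2)\ge\Psi(t/a^2)$. Now let $a\uparrow1$.

By Lemma 2.1, $E_n$ is nonincreasing and submultiplicative. Monotonicity gives the iteration count. Submultiplicativity gives a uniform exponential bound in $t$, so dominated convergence yields $\mathcal T_n/R^2\to\frac{\tau d}2\int_0^\infty\Psi=\tau/2$.

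(b) By (E1), $\|e^0\|\le CR^2$. By the last part of Lemma 3.3, applied to maximizing centres, each block of $k_n(1)$ steps multiplies the error by at most a fixed factor below one. After $\lceil\sqrt{\log R}\rceil$ blocks the error is $o(R^2)$, at a cost of $o(R^2\log R)$ steps.

From then on, (8) and (9) show that each block of $k_n(t)$ steps multiplies the error by at most $\Psi(t)+o(1)$. Choose $t$ large and use $-t^{-1}\log\Psi(t)\to\lambda_d/2$. ■

**Proof of Theorem 3.4:** Put $\varepsilon=\delta\kappa/2$. Note that $0\le\ell\le C_1$ and $\tau>-C_1$. We distinguish two cases.

(1) *Suppose $\tau\ge\kappa-\varepsilon$.* We may assume $\mathcal T_n<\infty$. Let $\Sigma$ be the diagonal indicator of $\{x^*<0\}$, and put $A_*=A+K\Sigma$. Since $F$ is concave, $F(x)-q\le A_*(x-x^*)$.

Iteration (2) says $M(e^k-e^{k+1})=2(F(x^k)-q)$. Start from $e^0=\Delta_n\mathbf 1$ and sum over $k$. With $v=\sum_ke^k$ we get

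$$2A_*v\ge Me^0\ge\tau\Delta_n\mathbf 1.$$

Thus $\mathcal T_n\ge\frac\tau2\|A_*^{-1}\mathbf 1\|$.

If $x^*>0$ on a lattice ball $\mathcal B$ of radius $r$ inside $\Lambda$, then $A_*^{-1}\mathbf 1\ge A_{\mathcal B\mathcal B}^{-1}\mathbf 1$ on $\mathcal B$. At the centre, the right side is the mean exit time of the simple random walk, which is at least $r^2$. Hence

$$\mathcal T_n\ge\tau r^2/2. \tag{13}$$

By Lemma 3.2(i) we may take $r=aR$ with $a$ close to one. This proves the claim in this case.

(2) *Suppose $\tau<\kappa-\varepsilon$.* Fix an integer $h\ge2C_1/\varepsilon$, and let $\Gamma$ average a function over its translates by $\{0,\dots,h-1\}^d$. On $\mathbb Z^d$, the operator $M$ is $\tau I$ plus a combination of first differences with total weight $\ell$. Therefore

$$\|M\Gamma\|\le|\tau|+2\ell/h\le|\tau|+\varepsilon.$$

Let $f$ be the indicator of the cube of half-width $kh$ about the centre of the ball in Lemma 3.2(ii). Take $k=\lfloor c'R\rfloor$, with $c'$ so small that the vectors

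$$e^j=s\,M^{k-j}(M-2B)^j\Gamma^kf,\qquad0\le j\le k,$$

are supported inside that ball. For small $s>0$, the vectors $x^*+e^j$ are negative on the ball. Since $N-K=M-2B$ and these operators commute, the $e^j$ are successive errors of (2).

We have $\|e^0\|\le s(|\tau|+\varepsilon)^k$, while the central entry of $e^k$ is $s(\tau-2\kappa)^k$. As $2\kappa-\tau\ge|\tau|+2\varepsilon$,

$$\mathcal T_n\ge E_n(k)\ge\Big(1+\frac\varepsilon{C_1+\kappa}\Big)^k.$$

This exceeds $\kappa R^2$ for large $n$, uniformly in the parameters. ■

The situation is different for projected SOR, which replaces $z_i$ by $\max\{0,z_i+\omega(q-Az)_i\}$ for each $i$ in turn.

**Corollary 3.2.** *In the grid model, let $\mathcal F=\{i:z_i^*>0\}$. Then $R^2(1-\rho(P_{\mathcal F\mathcal F}))\to\lambda_d/(2d)$ in probability. Suppose also that $B=I$ and that $q_0$ has a density. Then the parameter minimizing the asymptotic convergence factor of projected SOR satisfies, in probability,*

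$$\omega_{\rm opt}=2-(2+o(1))\sqrt{\frac{\lambda_d}{d}}\Big(\frac{J\,|U_1|}{\log n}\Big)^{1/d},$$

*and the optimal factor is $\omega_{\rm opt}-1$.*

**Proof:** Write $\rho=\rho(P_{\mathcal F\mathcal F})$. Use the chain of the MJ method, for which $L=0$ and $\tau=D$. A walk that stays in $\mathcal F$ is never killed. Lemma 3.3 therefore gives

$$\big(1-2(1-\rho)/D\big)^{k_n(t)}\le\big\|\Pi_{\mathcal F\mathcal F}^{k_n(t)}\big\|\le\Psi(t)+o(1).$$

Letting $t\to\infty$ yields $\liminf R^2(1-\rho)\ge\lambda_d/(2d)$.

For every $a<1$, the set $\mathcal F$ eventually contains a ball of radius $aR$. Rayleigh quotients of smooth functions supported in that ball give the opposite inequality.

If $q_0$ has a density, then almost surely no $x_i^*$ is zero, since otherwise $q$ lies in a finite union of hyperplanes. Projected SOR converges for symmetric positive definite $A$ and $0<\omega<2$ [16]. It therefore eventually coincides with linear SOR for $A_{\mathcal F\mathcal F}$. This matrix is consistently ordered, so Young's theorem [17] gives $\omega_{\rm opt}=2/(1+\sqrt{1-\rho^2})$, with factor $\omega_{\rm opt}-1$. ■

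**Remark 3.1.** The sign of the mean matters. We always have $x^*\ge A^{-1}q$. The entries of $A^{-1}$ are $O(m)$, and its row sums in the middle of $\Lambda$ have order $m^2$. If $\mathbb Eq_0>0$, Hoeffding's inequality shows that $x^*>0$ on a ball of radius $m/4$ with probability tending to one. For admissible parameters, (13) then gives $\mathcal T_n\ge cn^{2/d}$.

## 4 Examples

Both examples are evaluated by hand; no new computations are reported.

**Example 4.1.** Take [6, Example 4.1] with both diagonal shifts zero and $m$ even. In our notation, $d=2$, $b=1$ and $(c_1,c_2)=(1/4,0)$. The right-hand side is chosen so that $(z_i^*,w_i^*)$ equals $(1,0)$ and $(0,1)$ on alternate lines parallel to direction 2. Here $\rho(P)=\cos(\pi/(m+1))\to1$.

For MJ, let $v=1$ on the lines with $z_i^*=1$ and $v=2/3$ on the others. The interior entries of $Av+G(v\wedge w^*)$ are

$$1-\tfrac12-\tfrac13=\tfrac16\qquad\text{and}\qquad\tfrac23-\tfrac12=\tfrac16,$$

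and the boundary entries are no smaller. Lemma 2.2 gives the factor $5/6$ for every even $m$. For MGS, the values $1$ and $4/5$ give $\sigma=1/10$, and again a factor independent of $m$.

The Euclidean residual is at most $Cm\|e^k\|$, so the stopping test of [6] is met after $O(\log m)$ steps. This accounts for the slow growth of the MJ and MGS counts in [6, Table 1].

**Example 4.2.** Keep these matrices, and let the $q_i$ be independent, equal to $1$ with probability $p\in(0,1/2)$ and to $-1$ otherwise. Then $J=-\frac12\log(4p(1-p))$. By Theorem 3.3, reducing every initial error of norm at most one by a fixed factor $\varepsilon$ takes, in probability,

$$(1+o(1))\,\frac{\tau\,\Psi^{-1}(\varepsilon)}{\pi J}\,\log n$$

steps, with $\tau=2$ for MJ and $\tau=5/4$ for MGS. Here $\kappa=1/2$. By Theorem 3.4, no parameters with bounded $\beta_i/\alpha_i$ improve the summed error of MGS by more than $5/2+o(1)$.

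## 5 Conclusion

Under (H), with the scaling and parameters of Corollary 3.1, the MAOR iteration count is independent of the size exactly when the nearby solutions stay bounded. In the random grid model it is governed by the largest region free of contact, which has volume about $(\log n)/J$. This leads to an exact limit law. It also shows that fixed parameters are optimal up to a constant factor, in the sense of Theorem 3.4.

We have not determined the exact optimum outside the admissible range. Data of mean zero, and the limit law for nonsymmetric grid operators, also remain to be treated.
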